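# On-Off Networks with Strategic Customers: A Sharp Limit on Predicting Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an acyclic fluid network of on-off servers that follow fixed periodic timetables. Customers form one stream, share a patience level that exceeds the free-flow trip times, and either choose a route or balk. Merging flows are served one direction at a time. Sun, Liu and Yan (2025) solved the single-server model in closed form and proposed networks as the next step. We show that what can be known about long-run throughput is governed by the number $m$ of queues on the longest route. The equilibrium is unique, can be computed exactly on every bounded horizon, and attains at least $1/(m+1)$ of the throughput that a planner could obtain from the same timetable. For every $\gamma>m$, an algorithm distinguishes throughput at least $\gamma v$ from throughput at most $v$. For $1<\gamma<m$, no algorithm does, even on one fixed network of $m$ servers in series in which only a single on period is moved. The reason is that two servers in series can iterate any continuous, rational, piecewise affine self-map of a cube. It is also undecidable whether the equilibrium becomes periodic. In one two-server network it never does, for almost every timetable in an open set.

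## 1. Introduction

A trip through a city passes several traffic lights, and an order in a factory passes several machines that alternate between products. At each stage the customer meets a server that is sometimes on and sometimes off. She selects the quickest route, and stays away if even that route takes too long. A planner who sets the timetables needs to know how many customers will be served.

Sun, Liu and Yan (2025) answer this question for one server. With exogenous on-off durations, they restrict attention to periodic outcomes and find an essentially unique one. It consists of *herding cycles*, in which a period of joining alternates with a period of balking. Its throughput has a closed form, which they optimize by linear programming. They close by proposing an extension to networks with several servers.

There are good reasons to expect such an extension. With fixed turning proportions, a stable network of fixed-time lights settles into a periodic regime (Muralidharan et al. 2015). Without lights, strategic traffic between one origin and one destination settles into a steady state (Cominetti et al. 2022, Olver et al. 2021). We show that the combination behaves very differently, and we determine how much of the throughput remains predictable.

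We consider acyclic networks with fixed periodic timetables and one class of customers. Queues that merge share a server, and free-flow trip times are below the patience level. Let $m$ be the largest number of queues on a route.

1. **Equilibrium.** The equilibrium is unique. Customers herd onto one sequence of on periods until it closes, and then move to the next. Each such phase has a closed form (Theorem 1).
2. **Throughput bounds.** A planner who dictates admissions and routes gains at most a factor $m+1$. Changing the initial state changes long-run throughput by at most a factor $m$ (Theorem 2). Both constants are best possible for $m\ge2$ (Proposition 2).
3. **Universality.** Two servers in series can reproduce any orbit of any continuous, rational, piecewise affine self-map of a cube (Theorem 3). The failure of periodicity is not confined to special timetables (Proposition 1).
4. **A sharp threshold.** Deciding whether throughput is at least $\gamma v$ or at most $v$ is possible for $\gamma>m$ and impossible for $1<\gamma<m$ (Theorem 4).

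The last statement is our main result. For $m=1$, throughput can be computed to any accuracy. For $m=2$, it can be located up to any factor above two, and no amount of computation guarantees a factor below two.

The networks behind the negative results use servers of the kind studied by Sun et al. They have a common cycle, a fixed service order, one visit per queue per cycle, and positive switchover times. Patience is shorter than every off duration, so no server ever leaves a non-empty queue. Information is carried instead by the unclaimed capacity of future on periods. Route choice copies and adds this information, and balking erases it.

**Organization of the Paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats general networks. Section 5 constructs the series networks and states the threshold theorem. Section 6 concludes. Proofs are in the Appendix.

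## 2. Related Work

Equilibrium balking goes back to Naor (1969). Our results touch three later lines of work.

*Vacation Systems and Fixed-Time Signals.* Economou and Kanta (2008) study balking at a single queue with exponential on and off periods. Sun et al. (2025), the closest work to ours, treat deterministic durations and a separate stream for each queue. One of their exogenous queues is the one-queue case of our model. Muralidharan et al. (2015) prove convergence to a unique periodic trajectory in fixed-time networks whose vehicles make no choices.

*Dynamic Congestion Games.* Koch and Skutella (2011) and Cominetti et al. (2015) describe equilibria through earliest arrival labels, which we also use. Convergence to a steady state under constant capacities is due to Cominetti et al. (2022) and Olver et al. (2021). Graf et al. (2026) prove convergence to the set of steady states in the presence of tolls, when demand is below capacity. Pham and Sering (2020) establish existence for strictly positive time-varying capacities, and do not address long-run behavior. Theorem 4 shows that an effective steady-state theory cannot extend to on-off capacities with balking. Our upper bounds adapt two classical counting arguments. One is the analysis of greedy packing (Korte and Hausmann 1978). The other shows that all stable matchings have the same size (Gale and Sotomayor 1985).

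*Chaos and Undecidability.* Chase et al. (1993) find chaos in a switched flow system. Gamarnik and Katz (2009) prove that stability is undecidable for a class of multiclass priority networks. In both, the controller reacts to the state, whereas our timetables do not. Simulating machines by piecewise affine maps is standard (Koiran et al. 1994, Siegelmann and Sontag 1995). What is new here is the realization of such maps by equilibrium behavior, with a throughput gap that matches a general upper bound.

## 3. Model and Preliminaries

There is a finite set $\mathcal N$ of first-come-first-served fluid queues, each belonging to a server. Queue $e$ is served at rate $\mu_e>0$, without idling, during its *windows*. These are disjoint intervals of the form $[\alpha,\omega)$. The *timetable* of all windows has period $C$, and each queue has a finite, positive number of windows per period. Windows at the same server are disjoint, and the gaps between them are switchover times.

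An acyclic relation $e'\to e$ specifies the permitted moves. *Entry* queues have no predecessor and *exit* queues have no successor. A *route* is a path from an entry queue to an exit queue, and $m$ is the largest number of queues on a route. Traveling to queue $e$ takes time $d_e\ge0$.

The network starts empty. Customers arrive at rate $\lambda>0$ from time $0$ and have patience $\theta>0$. We assume the following throughout.

**Assumption 1.** (a) The predecessors of any queue belong to one server, and so do all exit queues. (b) The travel times along each route sum to less than $\theta$.

Part (a) says that wherever flows merge, one direction moves at a time.

A *profile* consists of measurable joining rates $f_R(t)\ge0$, one for each route $R$, with $\sum_R f_R(t)\le\lambda$. The remaining customers balk. A profile determines the queue lengths $Q_e$ successively in topological order. A customer who reaches $e$ at time $s$ leaves at

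$$T_e(s)=\inf\{t\ge s:\ \mu_e\cdot(\text{on time of } e \text{ in } [s,t])>Q_e(s)\}.$$

This agrees with Lemma 1 of Sun et al. The function $T_e$ is nondecreasing and right-continuous, and its values lie in windows of $e$. For a customer entering at time $t$, the earliest times to reach and to leave $e$ are

$$a_e(t)=d_e+\min_{e'\to e}\ell_{e'}(t),\qquad \ell_e(t)=T_e(a_e(t)),\tag{1}$$

with $a_e(t)=t+d_e$ at entry queues. Let $\ell(t)$ be the minimum of $\ell_e(t)$ over exit queues.

**Definition 1 (Equilibrium).** A profile is an equilibrium if the following hold for almost every $t$. Every route with $f_R(t)>0$ finishes at time $\ell(t)$. Everyone joins if $\ell(t)<t+\theta$, and nobody joins if $\ell(t)>t+\theta$.

Let $J(T)$ be the mass that joins during $[0,T)$ in equilibrium. The lower and upper long-run throughputs are

$$\mathrm{Th}^-=\liminf_{T\to\infty}J(T)/T,\qquad \mathrm{Th}^+=\limsup_{T\to\infty}J(T)/T.$$

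The equilibrium is *eventually periodic* if, from some time on, the joining rates repeat with a period that is a multiple of $C$. All data given to algorithms are rational.

A *series network* has servers $1,\dots,m$, and every route visits one queue of each server in that order. Travel times are zero, each queue has one window per period, and all switchover times are positive.

## 4. Equilibrium Analysis

We first construct the equilibrium and then bound its throughput.

### 4.1. Herding Phases

An *itinerary* is a route $(e_1,\dots,e_k)$ together with one window $[\alpha_i,\omega_i)$ of each $e_i$. To order two itineraries, compare their windows from the exit backward. At the first difference the two windows are disjoint, by Assumption 1(a). The itinerary with the earlier window comes first.

Let $y_e(t)$ be the time at which $e$ would finish serving the customers who joined before $t$ if nobody joined later. Set $y_e(t)=0$ if no positive mass of them uses $e$. An itinerary is *open* at $t$ if the times

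$$s_0(t)=t,\qquad s_i(t)=\max\{s_{i-1}(t)+d_{e_i},\ y_{e_i}(t),\ \alpha_i\}\tag{2}$$

satisfy $s_i(t)<\omega_i$ for $i=1,\dots,k$.

**Lemma 1 (First Open Itinerary).** *A profile is an equilibrium if and only if, for almost every $t$, all joining customers take the route of the first open itinerary, everyone joins if its finishing time $s_k(t)$ is below $t+\theta$, and nobody joins if it is above. In that case $s_i(t)=\ell_{e_i}(t)$, and every queue serves customers in their order of entry into the network.*

Consider the first open itinerary at a time $\varphi$. Define

$$D_i=\sum_{j\le i}d_{e_j},\qquad \theta'=\theta-D_k>0,\qquad z_i=\max\{y_{e_i}(\varphi),\alpha_i\}-D_i,\qquad \mu_{ji}=\min_{j\le h\le i}\mu_{e_h}.$$

**Theorem 1 (Unique Equilibrium).** *There is a unique equilibrium, up to null sets of times. Time splits into phases, finitely many in each bounded interval, on which the first open itinerary is constant. In a phase starting at $\varphi$, nobody joins before $\varphi^*=\max\{\varphi,\max_j z_j-\theta'\}$. From $\varphi^*$ until the itinerary closes, the mass that has joined it is*

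$$F(t)=\min\Big\{\lambda(t-\varphi^*),\ \ \mu_{1k}(t+\theta'-\varphi^*),\ \ \min_j\mu_{jk}(t+\theta'-z_j)\Big\}.\tag{3}$$

An itinerary may close before $\varphi^*$, in which case it carries nobody. Herding thus survives in networks, and any bounded horizon can be computed exactly. The difficulty lies entirely in how the phases follow one another in the long run.

### 4.2. Throughput Bounds

For $y\in[0,\theta]^{\mathcal N}$, let $J(y,T)$ be the mass joining during $[0,T)$ when each queue $e$ is kept off until time $y_e$. Lemma 1 and Theorem 1 apply to these truncated timetables with the same proofs. By (2), the original equilibrium after time $nC$ is a shifted copy of the equilibrium for $y_e=(y_e(nC)-nC)^+$. Thus $y$ plays the role of an initial state.

A *trip* is a route $(e_1,\dots,e_k)$ with an entry time $t_0\ge0$ and departure times $t_1,\dots,t_k$. We require that $t_i$ lie in a window of $e_i$, that $t_i\ge t_{i-1}+d_{e_i}$, and that $t_k\le t_0+\theta$.

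A trip passes at most $m+1$ *resources*: the origin at time $t_0$, and each $e_i$ at time $t_i$. Its *wait* at $e_i$ is $t_i-t_{i-1}-d_{e_i}$. Its wait at the origin is defined to be its unused patience $t_0+\theta-t_k$. By Assumption 1(b), every trip has a positive wait somewhere.

Give the origin the rate $\lambda$. A *feasible flow* is a measure on trips under which the passage times at each resource have density at most its rate. Let $\mathrm{OPT}(T)$ be the supremum, over feasible flows, of the mass entering during $[0,T)$. This bounds any planner who controls admissions, routes and the order of service within queues, while respecting the timetable and the patience level.

Say that one trip *beats* another at a resource if both pass it at the same time and the first has a strictly longer wait there.

**Lemma 2 (Blocking).** *For each initial state there is a countable set of times with the following property. Every trip that avoids these times is either an equilibrium trip or is beaten by an equilibrium trip.*

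A trip with a positive wait finds its resource fully used, so beaten trips can be charged to those that beat them. Each equilibrium trip is charged at most $m+1$ times. When two equilibria are compared, a trip that is not common to both must itself be beaten somewhere, which saves one charge.

**Theorem 2 (Throughput Bounds).** *For all $T>0$ and all initial states $y,y'$:*

1. $\mathrm{OPT}(T)\le(m+1)J(T)+\lambda\theta$.
2. $J(y,T)\le m\,J(y',T)+3\lambda\theta$.

*Consequently, if $T$ is a multiple of $C$ and $J_*(T)=\inf_y J(y,T)$, then*

$$\frac{J_*(T)}{T}\le \mathrm{Th}^-\le \mathrm{Th}^+\le\frac{m\,J_*(T)+3\lambda\theta}{T}.\tag{4}$$

*In particular, $\mathrm{Th}^+\le m\,\mathrm{Th}^-$.*

For $m=1$, the long-run throughput therefore exists and is independent of the initial state, with no assumption of periodicity. The next section shows that for $m\ge2$ the factor $m$ in (4) cannot be improved by any method.

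## 5. Servers in Series

Fix $m\ge2$ and $\lambda=1$, and write $\sigma(u)=\min\{1,\max\{0,u\}\}$.

### 5.1. Programming the Equilibrium

We build a series network from a *program*, which is a finite list of instructions. Choose a large integer $B$ and set

$$S=(m+1)B,\qquad \theta=S+mB,\qquad C=3S.$$

The network contains three copies of the program's queues. *Round* $q$ uses copy $q \bmod 3$ and is intended for customers entering during $qS+[0,B)$. For $l=1,\dots,m$, *zone $l$* of round $q$ is the interval $(q+1)S+[lB,(l+1)B)$.

A *standard* queue has rate $4$ and a window of length $1/4$. A *clock* of slope $\kappa\in(0,1]$ is a queue of server 1 whose window lies in $qS+[0,B)$. It is standard if $\kappa=1$. Otherwise it has rate $\kappa$ and a window of length $1/\kappa$. Every other queue is standard, and if it belongs to server $l$, its window lies in zone $l$. Each window can thus serve one unit of mass.

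Every instruction has its own exit queue, whose window starts at $\rho+\theta$. We call $\rho\in qS+[0,B)$ the *release time*. Release times increase along the program by at least $1/2$ per instruction. There are three kinds of instruction.

- **Pad.** A path of new queues leads to the exit.
- **Write.** Two disjoint paths of new queues lead to the exit. The *clock path* begins with a clock. The *register path* consists of queues $r_1\to\dots\to r_{m-1}$, called *registers*.
- **Read $r_l$.** A path leads to the exit through a register $r_l$ of an earlier Write, made in the same round or the preceding one. Its other queues are new. Its non-exit windows lie in the zones of the round of that Write. Each register is read at most once, and for $l\ge2$ the register $r_l$ is read only after $r_{l-1}$.

The permitted moves are the arcs of these paths, so customers may change paths wherever two of them meet. Within each zone $l<m$, place the windows of clock paths first, then those of registers, then the rest. For large $B$ they fit in the interior of the zone with positive gaps.

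**Lemma 3 (Execution).** *Suppose that the first release time of round 0 exceeds the number of instructions. Suppose also that the execution described next finishes each round $q$ before $qS+B$. Then, in equilibrium, the instructions of each round $q\ge0$ are executed in order. Each starts at the later of its release time and the end of its predecessor. Everyone joins while it runs, and everyone balks between instructions. An instruction starting at time $\varphi$ acts as follows.*

1. *A Pad admits mass $1$.*
2. *A Write whose clock has slope $\kappa$ and closes at $\omega$ admits mass $1$. It leaves unused capacity $\sigma(\kappa(\omega-\varphi))$ in each of its registers.*
3. *A Read admits a mass equal to the unused capacity of its register.*

*The registers that round 0 inherits from round $-1$ have no unused capacity.*

Since $\lambda=1$, an instruction that admits mass $x$ lasts for time $x$. The current time therefore acts as an accumulator. A Read adds to it, a Write copies information out of it, and a period of balking resets it.

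Call the first register of a Write a *wire*, and call its unused capacity its *value*. A *gate* has a base time $b$, parameters $h\in\mathbb R$ and $\kappa\in(0,1]$, $k$ input wires, and $p$ output wires. We require $p=1$ if $\kappa<1$. The gate consists of $k+1$ Pads, then $k$ Reads of its inputs, then $p$ Writes. The release times are $b,\ b+\frac12,\ b+1,\dots$. The clock of Write $j\in\{0,\dots,p-1\}$ has slope $\kappa$ and closes at

$$b+k+1+j+h/\kappa.$$

Suppose that all earlier instructions end before $b$, and let the inputs have values $x_1,\dots,x_k$. The first Pad starts at $b$. Every later instruction of the gate starts at least $1/2$ after its release time, so nobody balks inside the gate. Write $j$ therefore starts at $b+k+1+j+\sum_i x_i$. By Lemma 3, every output has the value

$$\sigma\Big(h-\kappa\sum_{i=1}^k x_i\Big).\tag{5}$$

The release times, clock windows and execution times of the gate lie within $2k+p+2+(|h|+1)/\kappa$ of $b$. We space the base times so that these ranges are disjoint, increasing, and contained in $qS+(K,B)$, where $K$ is the number of instructions. The hypotheses of Lemma 3 then hold, and all windows are disjoint.

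### 5.2. Universality

Gates of the form (5) suffice to compute piecewise affine maps. To make a value $x$ visible in the throughput, we write it $N$ times and read all $m-1$ registers of each Write. This admits mass $N+N(m-1)x$, which dominates the rest of the program when $N$ is large.

**Theorem 3 (Universality).** *Let $m\ge2$ and $\varepsilon>0$. Let $G:[0,1]^n\to[0,1]^n$ be continuous and piecewise affine, with finitely many pieces and rational coefficients. There are a series network of $m$ servers, integers $N$ and $S$, and for each $x^0\in[0,1]^n$ a timetable of period $3S$, such that the equilibrium and the orbit $x^q=G^q(x^0)$ satisfy the following.*

1. *For every $q\ge1$,*
$$0\le\frac{J((q+1)S)-J(qS)}{N}-\big(1+(m-1)x_1^q\big)\le\varepsilon.$$
2. *The equilibrium is eventually periodic if and only if the orbit is.*

*Each coordinate of $x^0$ affects only the position of one window. All data are rational when $x^0$ is, and $\theta$ is shorter than every off duration.*

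**Remark 1.** Windows of different servers are also disjoint in this construction. It can therefore be run on a single on-off server that each customer visits $m$ times.

Theorem 3 relies on exact timing. Aperiodicity does not, as the next result shows. Here timetables are parametrized by their window endpoints, with the period, the rates and the patience held fixed.

**Proposition 1 (Robust Aperiodicity).** *There are a series network of two servers and a nonempty open set of timetables such that, for almost every timetable in the set, the equilibrium is not eventually periodic.*

### 5.3. The Threshold for Predicting Throughput

For rational $\gamma>1$, the *$\gamma$-gap problem* takes as input a network, a timetable and a rational $v>0$. An algorithm must answer "high" if $\mathrm{Th}^-\ge\gamma v$ and "low" if $\mathrm{Th}^+\le v$. Nothing is required of it in other cases.

**Theorem 4 (Sharp Threshold).**

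1. *If $\gamma>m$, an algorithm solves the $\gamma$-gap problem on all networks that satisfy Assumption 1 and have at most $m$ queues per route.*
2. *If $1<\gamma<m$, no algorithm solves it. This holds on one fixed series network of $m$ servers, with $v$ fixed and only the position of one window as input.*
3. *On that network, it is undecidable whether the equilibrium is eventually periodic. Moreover, no algorithm can select the better of two timetables that differ in one window, even when one is promised to have at least $\gamma$ times the throughput of the other.*

The same tools show that Theorem 2 is tight, and that the long-run average throughput need not exist.

**Proposition 2 (Tightness).** *Let $m\ge2$ and $\delta\in(0,1/2)$. There is a series network with rational data in which $\mathrm{Th}^+\ge(m-\delta)\mathrm{Th}^->0$. There is another in which $\liminf_T \mathrm{OPT}(T)/T\ge(m+1-\delta)\mathrm{Th}^+>0$.*

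## 6. Closing Remarks

In the networks studied here, herding and uniqueness of equilibrium carry over from the single server, while periodicity and throughput formulas do not. The number of queues on the longest route gives the exact threshold for predicting throughput, apart from the boundary case $\gamma=m$, which we leave open.

Our hard networks have many queues, long switchovers, and some service rates below the arrival rate. The undecidability results concern given timetables, and do not rule out optimizing freely over all timetables. It would be useful to identify restrictions on design under which periodic herding cycles return. Networks with endogenous on-off durations also remain to be understood.

## Appendix. Proofs

### A.1. Proofs in Section 4

**Proof of Lemma 1.** Define labels $\tilde a_e(t)$ and $\tilde\ell_e(t)$ by recursion (1), replacing $T_e(s)$ by the first on time of $e$ at or after $\max\{s,y_e(t)\}$. These labels depend only on the profile before $t$.

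*Step 1: The first open itinerary.* Start at the exit queue with the smallest $\tilde\ell_e(t)$ and trace the minimizing predecessors backward. The minimizers are unique by Assumption 1(a). The windows containing their labels form an open itinerary with $s_i=\tilde\ell_{e_i}$.

Every open itinerary satisfies $s_i\ge\tilde\ell_{e_i}$, by induction on $i$. Compare another open itinerary with the traced one from the exit backward. At the first difference its time is no earlier, so its window is later. Hence the traced itinerary is the first open one.

*Step 2: A single queue.* Suppose that the users of $e$ who enter at each time $u$ reach $e$ at $a_e(u)$, whether or not later customers join. Arrival rates are bounded, so no positive mass arrives at one instant. Since $a_e$ is nondecreasing, the mass that reaches $e$ by time $a_e(t)$ consists of the users who entered before $t$. They have all left at $y_e(t)$. Thus $\ell_e(t)$ is the first on time at or after $\max\{a_e(t),y_e(t)\}$, and later customers do not affect earlier ones at $e$.

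*Step 3: Sufficiency.* Consider all profiles whose joining customers take the route of the first open itinerary. This class is closed under deleting everyone who enters after a given time. We show, in topological order and for the whole class at once, that $\ell_e=\tilde\ell_e$ and that users of $e$ leave it at this label.

If this holds at the predecessors of $e$, then $a_e=\tilde a_e$. By Step 1, users of $e$ come from the minimizing predecessor, or from the origin if $e$ is an entry queue. They therefore arrive at $\tilde a_e$, regardless of later customers. Step 2 completes the induction. In particular $s_k(t)=\ell(t)$, so the stated joining rule gives an equilibrium.

*Step 4: Necessity.* Take an equilibrium. For almost every user of $e$, with arrival time $s$, a positive mass arrives during $(s',s)$ for every $s'<s$. Indeed, the exceptions arrive at one of the countably many right endpoints of maximal intervals without arrivals. For the other users, $T_e(s')<T_e(s)$ for all $s'<s$.

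Hence almost every user who enters at $t$ and leaves $e$ at $\ell_e(t)$ reached $e$ at $a_e(t)$. By backward induction from the exit, almost every joining customer attains the earliest label at every queue of her route. Nobody overtakes, so later customers do not affect earlier ones. Step 2 gives $\ell_e=\tilde\ell_e$ for all $e$, and Step 1 identifies the route taken. The joining rule is then Definition 1. ∎

**Proof of Theorem 1.** Suppose that mass $F(t)$ joins the first open itinerary during $[\varphi,t]$ and that nobody else joins. Put $u_i=s_i-D_i$, with $u_0(t)=t$. Until the itinerary closes, each of its queues works at a constant rate, so

$$u_i(t)=\max\Big\{z_i+\frac{F(t)}{\mu_{e_i}},\ \max_{\varphi\le t'\le t}\Big[u_{i-1}(t')+\frac{F(t)-F(t')}{\mu_{e_i}}\Big]\Big\}.$$

When this recursion is unrolled, each maximum is attained by assigning the mass to the slowest queue involved. Therefore

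$$u_i(t)=\max\Big\{\max_{j\le i}\Big[z_j+\frac{F(t)}{\mu_{ji}}\Big],\ \max_{\varphi\le t'\le t}\Big[t'+\frac{F(t)-F(t')}{\mu_{1i}}\Big]\Big\}.\tag{6}$$

*Existence.* Let $F=0$ up to $\varphi^*$, and define $F$ by (3) afterward. For $\varphi\le t<\varphi^*$ we have $u_k(t)>t+\theta'$, so balking is correct.

After $\varphi^*$, the function $F$ is concave with slopes in $(0,\lambda]$. The inner maximum over $t'$ in (6) is therefore attained at $\varphi^*$ or at $t$. Comparison with (3) gives $u_k(t)\le t+\theta'$. Equality holds whenever a term other than $\lambda(t-\varphi^*)$ attains the minimum in (3). At all other times everyone joins. Thus the rule of Lemma 1 holds.

The times $s_i(t)$ are continuous and tend to infinity, so the itinerary closes after a positive, finite time. We then start the next phase. A closed itinerary never reopens, because $t$ and the $y_e(t)$ only increase. Up to any time $T$, all $y_e(t)$ are at most $T+\theta$, so all labels are bounded. Only finitely many itineraries can therefore be first before $T$, and the construction covers all times.

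*Uniqueness.* Suppose two equilibria differ, and let $\varphi$ be the last time up to which they agree almost everywhere. They have the same first open itinerary at $\varphi$. Labels are right-continuous and windows are half-open, so this itinerary remains first in both for a short time.

For $t$ close to $\varphi$, the second maximum in (6), with $i=k$, is at most $t+\lambda(t-\varphi)/\mu_{1k}<t+\theta'$. Put $c(t)=\min_j\mu_{jk}(t+\theta'-z_j)$. In both equilibria, everyone then joins when the cumulative mass is below $c(t)$, and nobody joins when it is above.

Let $F$ and $\hat F$ be the two cumulative masses. Where $F>\hat F$, either $F>c$ or $\hat F<c$, so $F'\le\hat F'$ almost everywhere on that set. By symmetry, $(F-\hat F)^2$ is nonincreasing. It is therefore zero beyond $\varphi$, a contradiction. ∎

From now on, the *equilibrium trips* are the trips of customers who enter strictly between $\varphi^*$ and the end of a phase. We record three consequences of (3) and (6).

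- **(E1)** Passage times increase strictly with entry time. Hence at most one equilibrium trip passes a given resource at a given time.
- **(E2)** Within a phase, passage times are continuous and piecewise affine in the entry time. They fill an open interval at each resource used.
- **(E3)** If an equilibrium trip has a positive wait at a resource, that resource is used at its full rate around the passage time. At the origin, this holds because everyone joins. At a queue, slightly later customers have already arrived, so the queue is non-empty.

**Proof of Lemma 2.** Exclude all phase endpoints, all times $\varphi^*$, and the endpoints of the intervals in (E2). Let $\pi$ be a trip with times $t_0,\dots,t_k$ that avoids these times and is beaten by no equilibrium trip.

We first show by induction on $i$ that

$$a_{e_i}(t_0)\le t_{i-1}+d_{e_i}\qquad\text{and}\qquad \ell_{e_i}(t_0)\le t_i.\tag{7}$$

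The first inequality follows from the second at $i-1$, and is immediate for $i=1$. Suppose the second fails. The time $t_i$ is an on time no earlier than $a_{e_i}(t_0)$, so $y_{e_i}(t_0)>t_i$. A positive mass that arrived by $a_{e_i}(t_0)$ is thus still in $e_i$ at time $t_i$. By (E2), an equilibrium trip leaves $e_i$ at $t_i$. Since $T_{e_i}$ is nondecreasing and $t_i<T_{e_i}(a_{e_i}(t_0))$, that trip arrived strictly before $a_{e_i}(t_0)$. It beats $\pi$, a contradiction.

By (7), $\ell(t_0)\le t_k\le t_0+\theta$. So $t_0$ lies after $\varphi^*$ in its phase, and an equilibrium trip $\pi'$ enters at $t_0$. Since $\pi'$ does not beat $\pi$ at the origin, both finish at $t_k$. By Assumption 1(a), they use the same exit queue.

Now suppose both trips leave $e_i$ at $t_i$, with $i>1$. By (7), $\pi'$ arrives there no later than $\pi$. It does not beat $\pi$, so they arrive together. They therefore leave their preceding queues together, and these queues coincide by Assumption 1(a). Continuing backward gives $\pi=\pi'$. ∎

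**Proof of Theorem 2.** Let $\nu'$ be an equilibrium flow with set of trips $E'$, and let $\nu$ be a feasible flow. Let $A$ be a measurable set of trips of $E'$ that have a positive wait at resource $r$. By (E3) and feasibility,

$$\nu\{\text{trips passing } r \text{ at the same time as a member of } A\}\le\nu'(A).\tag{8}$$

Countable sets of times carry no mass under a feasible flow, so we may ignore the exceptions in Lemma 2.

*Part 1.* Let $A_r$ consist of the trips of $E'$ that enter before $T$ and have a positive wait at $r$. A trip entering before $T-\theta$ finishes before $T$. By Lemma 2, almost every such trip is beaten by a member of $E'$, or itself belongs to $E'$ and has a positive wait somewhere. In either case it passes some $r$ together with a member of $A_r$. By (8), the mass of these trips is at most $\sum_r\nu'(A_r)\le(m+1)J(T)$. The remaining trips entering before $T$ have mass at most $\lambda\theta$.

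*Part 2.* Let $(\nu,E)$ and $(\nu',E')$ be the equilibria for $y$ and $y'$. Their timetables agree after time $\theta$. Let $E_0$ consist of the trips of $E$ entering during $[\theta,T-\theta)$. Now let $A_r$ consist of the trips of $E'$ that

- beat a trip of $E_0$ at $r$, or
- belong to $E_0$ and have $r$ as their first resource with a positive wait.

These sets are measurable by (E2), and their members enter before $T$. Lemma 2 and (8) give $\nu(E_0)\le\sum_r\nu'(A_r)$.

By (E1), a trip of $E\cap E'$ beats no trip of $E$, so it lies in at most one $A_r$. Apply Lemma 2 to $E$. Almost every trip of $E'\setminus E$ entering after $\theta$ is beaten at one of its resources. By (E1) it beats nobody there, so it lies in at most $m$ of the sets $A_r$. Trips entering before $\theta$ lie in at most $m+1$ sets and have mass at most $\lambda\theta$. Hence

$$J(y,T)\le\nu(E_0)+2\lambda\theta\le m\,J(y',T)+3\lambda\theta.$$

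Finally, let $T$ be a multiple of $C$. The mass joining in each interval $[nT,(n+1)T)$ equals $J(y,T)$ for some $y$. It therefore lies between $J_*(T)$ and $mJ_*(T)+3\lambda\theta$. Averaging gives (4), and letting $T\to\infty$ gives $\mathrm{Th}^+\le m\,\mathrm{Th}^-$. ∎

### A.2. Proofs in Section 5

**Proof of Lemma 3.** We apply Lemma 1. Fix an exit window of round $q$, with release time $\rho$. Customers entering before $\rho$ cannot use it within their patience.

The intended windows on all routes to this exit lie in $[qS,(q+2)S)$. Their earlier periodic copies end before $\rho$, and their later copies begin after the exit window ends. Only the intended windows therefore matter.

All intended upstream windows end before the exit window begins. So if mass $x$ has already been sent to this exit, the next customer finishes at $\rho+\theta+x/4$. At any entry time $t>\rho$ we have $x\le t-\rho$, so this finishing time is below $t+\theta$.

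Thus customers join the first open itinerary if it has been released, and balk otherwise. Itineraries are ordered first by their exits, so instructions run in program order at the stated times.

Zone 1 of rounds $q-1$ and $q$ begins after all entries of round $q$, and the zones of each round follow one another. Hence every window other than a clock's is filled consecutively from its start. It blocks an itinerary exactly when its unit capacity has been used.

*Pad.* There is one itinerary, and it closes after mass $1$.

*Write.* The clock path comes first, since its window at server $m-1$ precedes that of $r_{m-1}$. The customer at mass position $x$ enters at $\varphi+x$. She leaves the clock at

$$\max\{\omega-\tfrac14+\tfrac x4,\ \varphi+x\}\quad\text{if }\kappa=1,\qquad \max\{\omega-\tfrac1\kappa,\ \varphi\}+\tfrac x\kappa\quad\text{if }\kappa<1.$$

In both cases this is below $\omega$ exactly when $x<\min\{1,\kappa(\omega-\varphi)\}$. The clock path therefore admits $w=\sigma(\kappa(\omega-\varphi))$.

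The register path comes next, because each $r_{l-1}$ is on before any other predecessor of $r_l$. Its registers have not been used yet. It admits $1-w$, which fills the exit and closes all remaining itineraries to it. Each register retains capacity $w$.

*Read $r_l$.* For $l=1$ there is one route. For $l\ge2$, every route other than the Read's own path passes through $r_{l-1}$, which an earlier Read has exhausted. The Read's own path admits exactly the unused capacity of $r_l$.

*Start-up.* The exit windows of rounds $q\le-2$ lie before time $0$. Those of round $-1$ are available and already released, so that round runs from time $0$. Its clocks have expired, as have the registers of round $-2$. Each of its Writes therefore sends mass $1$ along its register path and leaves no capacity. Each instruction admits at most one unit, so this round ends before the first release time of round 0. ∎

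**Proof of Theorem 3.** A gate with $h=\kappa=1$ turns a wire of value $x$ into any number of wires of value $1-x$. A second such gate, applied to one of these, gives any number of wires of value $x$.

Next we compute $\sigma(c+\sum_i c_ix_i)$ for rational $c,c_i$. Write $c_i=n_i/D$ with integers $n_i$ and $D\ge1$. Feed a gate $|n_i|$ copies of $x_i$ when $n_i<0$, and $n_i$ copies of $1-x_i$ when $n_i>0$. With $\kappa=1/D$ and $h=c+\sum_{c_i>0}c_i$, formula (5) gives the required value.

For $u,w\in[0,1]$,

$$\max\{u,w\}=\sigma(u+\sigma(w-u)),\qquad \min\{u,w\}=\sigma(u-\sigma(u-w)).$$

A continuous piecewise affine function on a cube is a maximum of minima of its affine pieces (Ovchinnikov 2002). Moreover, $\sigma$ commutes with maxima and minima. Hence gates compute $G$.

The program passes $n$ state wires $\hat x_i$ and one flag wire $f$ from each round to the next. All have value $0$ at the start of round 0. In each round the program does the following.

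1. It computes $x_i=\sigma(\hat x_i+\sigma(x_i^0-f))$, using a one-output gate for the inner term.
2. It writes $G(x)$ to the outgoing state wires and $1$ to the outgoing flag.
3. It applies a gate with $h=\kappa=1$ and $N$ outputs to a wire of value $1-x_1$.
4. It reads $r_1,\dots,r_{m-1}$ of each of these $N$ Writes, without Pads.

In round 0 the first step gives $x=x^0$, and afterward it gives $x=\hat x$. Thus $x=x^q$ in round $q$.

The constant $x_i^0$ only determines where one clock closes. It is needed only in copy 0, and we replace it by $0$ in the other two copies. We choose the base times and $B$ to accommodate every $x^0\in[0,1]^n$, as well as the final Reads. The off durations are at least $C-B>\theta$.

The $N$ Writes of step 3 and the Reads of step 4 admit $N+N(m-1)x_1^q$. Let $K_0$ be the number of other instructions, which does not depend on $N$. They admit between $0$ and $K_0$ in total. Taking $N\ge K_0/\varepsilon$ proves part 1.

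For $q\ge1$, the joining rates of round $q$, in time measured from $qS$, are determined by $x^q$ and $q \bmod 3$. Conversely, $x^q$ is the vector of masses admitted by the Reads of the incoming state wires. This proves part 2. ∎

**Proof of Proposition 1.** Take $m=2$. The program passes two wires $x$ and $f$ between rounds and uses the following gates, with $\kappa=1$ unless stated otherwise.

1. Compute $g=\sigma(\frac14-f)$. Write $v=x+g-\frac14$.
2. From $x$ and $g$, compute four copies of $\frac34-v$.
3. From one of these, compute $v^+=\max\{v,0\}$.
4. Compute $\frac12-v^+$, and from it six copies of $\frac12+v^+$.
5. Read these six wires and the three remaining wires of gate 2. Their sum is $\frac{21}4+3|v|$. With $\kappa=\frac12$ and $h=\frac{23}8+\frac1{10}$, write the outgoing $x$.
6. Write the outgoing $f=\frac12$.

Then $v_0=0$ and $v_{q+1}=\frac1{10}-\frac32|v_q|$. This map sends $[-0.15,0.15]$ into its interior. On that interval all wire values are at most $0.9$. The outputs of gates 2, 4, 5 and 6 are also bounded away from $0$.

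Now move all window endpoints by at most a small $\eta$. The order of windows and the timing margins inside gates persist, so the proof of Lemma 3 applies with capacities $1+O(\eta)$. A Pad admits a constant mass, and a Read admits the value of its wire. A Write leaves the value

$$\big(c+(\kappa(\omega-\varphi))^+\big)^+,$$

where $c=O(\eta)$ is its register capacity minus its exit capacity.

In gates 2, 4, 5 and 6, this value is affine with unchanged slope, and each Write admits the constant capacity of its exit. Gate 3 has a single Write, whose value is a constant plus $(v-c')^+$ for some $c'=O(\eta)$. After round 0, the clock of gate 1 has always expired, so $g$ is a constant independent of that clock's position. Consequently,

$$v_{q+1}=c_q-\tfrac32\,|v_q-c'_q|,\qquad c_q=\tfrac1{10}+O(\eta),\quad c'_q=O(\eta),$$

where the constants depend only on $q \bmod 3$. For small $\eta$ the interval $[-0.15,0.15]$ remains invariant, which justifies these formulas for all $q$.

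The map $v_{3j}\mapsto v_{3j+3}$ has finitely many affine pieces, all of slope $\pm27/8$. Each of its iterates is finite-to-one and has finitely many fixed points. Hence only countably many values of $v_0$ give an eventually periodic sequence.

Translating the clock window of gate 1 in copy 0 moves $v_0$ at unit speed and leaves the map unchanged. Each $v_q$ is continuous in the timetable. The timetables with eventually periodic $(v_q)$ thus form a Borel set that meets every line in this direction in a countable set. By Fubini's theorem, it is a null set. Finally, $v_q+\frac14$ is the mass admitted by the two Reads of gate 2. An eventually periodic equilibrium therefore has an eventually periodic sequence $(v_q)$. ∎

**Proof of Theorem 4.** *Part 1.* Choose a multiple $T$ of $C$ with $(\gamma-m)vT>3\lambda\theta$. By (4), $J_*(T)\le vT$ in the low case. In the high case, $mJ_*(T)\ge\gamma vT-3\lambda\theta>mvT$. It therefore suffices to test whether $J_*(T)\le vT$.

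For entry times up to $T$, all labels are at most $T+2\theta+mC$, whatever the initial state $y$. This gives a computable bound on the number of phases. By (2), (3) and (6), each phase is computed using finitely many comparisons, additions, and multiplications by rational constants. The graph of $y\mapsto J(y,T)$ is thus an explicitly constructible Boolean combination of rational linear inequalities. Fourier–Motzkin elimination computes its infimum.

*Parts 2 and 3.* A counter machine has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. Each step depends on the state and on which counters are zero. It selects a new state and changes each counter by at most one. There is a fixed such machine for which halting is undecidable, when the input is placed in the first counter and the others start at zero (Minsky 1967).

We first represent any counter machine, with some of its states *marked*, by a map $G$. Encode a configuration by three blocks of coordinates: the indicator that the state is marked, the unit vector of the state, and $\xi_i=2^{-c_i}$ for each counter value $c_i$. The quantity $\sigma(2\xi_i-1)$ equals $1$ if $c_i=0$ and equals $0$ otherwise.

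For each state $s$ and pattern $\zeta$ of zero counters, let $\chi_{s\zeta}$ be the minimum of the coordinate of $s$ and the appropriate tests, $\sigma(2\xi_i-1)$ or $1-\sigma(2\xi_i-1)$. Let $G_{s\zeta}$ be the affine map that performs the corresponding step. It sets the first two blocks to constants and multiplies each $\xi_i$ by $\frac12$, $1$ or $2$. Define, coordinatewise,

$$G=\sigma\Big(\sum_{s,\zeta}\min\{\chi_{s\zeta},\,G_{s\zeta}\}\Big).$$

At an encoded configuration, exactly one $\chi_{s\zeta}$ equals $1$ and the others vanish. So $G$ performs one step of the machine.

Apply Theorem 3 with a rational $\varepsilon>0$ such that $1+\varepsilon\le m/\gamma$, and put $v=(1+\varepsilon)N/S$. If the run is eventually always marked, then $\mathrm{Th}^-\ge mN/S\ge\gamma v$. If it is eventually always unmarked, then $\mathrm{Th}^+\le v$. The input affects one coordinate of $x^0$, and hence one window.

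Now use the following machine. It divides its input by two, stores the remainder in its state, and runs Minsky's machine on the quotient. An extra counter increases at every step before halting, and halting configurations are fixed. With remainder $0$, only the halting state is marked. With remainder $1$, exactly the non-halting states are marked.

Input $2c$ gives a high instance if Minsky's machine halts on $c$, and a low instance otherwise. This proves part 2. Input $2c+1$ gives the opposite answer, so selecting the better of these two timetables also decides halting. Finally, the extra counter makes the orbit eventually periodic exactly when the machine halts. Part 2 of Theorem 3 completes the proof. ∎

**Proof of Proposition 2.** For the first claim, take a counter machine that starts with a counter equal to $1$ and repeatedly multiplies it by a fixed integer $M\ge2$. It uses marked and unmarked states in alternate multiplications. The durations of successive multiplications have ratio tending to $M$. The running fraction of marked steps thus has upper limit at least $1-1/M$ and lower limit at most $1/M$. The encoding above and Theorem 3 give

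$$\frac{\mathrm{Th}^+}{\mathrm{Th}^-}\ge\frac{m-(m-1)/M}{1+\varepsilon+(m-1)/M},$$

which exceeds $m-\delta$ for large $M$ and small $\varepsilon$.

For the second claim, we may take $\delta$ rational. Use the layout of Section 5.1, a large base time $b$, and the following exits in each round.

- The first exit is released at $b$ and has rate $2/\delta$ and a window of length $\delta/2$. It is reached by a register path, and also by a path of new standard queues whose windows follow those of the registers.
- The second exit is standard and is released at $b+\delta$. It is reached only by a clock path of slope $1$ whose clock closes at $b+1$.
- For $l=1,\dots,m-1$, a Read of $r_l$ is released at $b+1+l$.

As in the proof of Lemma 3, the equilibrium sends the customers of $[b,b+1)$ along the register path. They fill the first exit and all registers, and the clock expires meanwhile. Each round therefore serves mass $1$.

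A planner can send the customers of $[b+\delta,b+1)$ along the clock path, and those of $[b+1,b+2)$ along the other path to the first exit. The planner can then send those of $[b+1+l,b+2+l)$ along the path of the Read of $r_l$. This is feasible and serves mass $m+1-\delta$ per round. ∎
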